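\documentclass[12pt,reqno]{amsproc}
\usepackage[margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath,tikz}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}{Construction}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\T}{^\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\pen}{pen}

\title[Complete collineations for undirected models]{Complete collineations \\ for undirected Gaussian graphical models}
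\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When the maximum likelihood estimate (MLE) in an undirected Gaussian graphical model does not exist, one can perturb the sample, or penalise the likelihood, and pass to a limit. For every graph and every sample, we show that a suitable complete collineation, with its terms placed on separated scales, makes the MLE converge to the extended MLE. This limit satisfies the global Markov property, and for almost every sample the regression coefficients converge too. We then show that penalties cannot replace complete collineations. For almost every sample, the vanishing-penalty limits of the graphical lasso, and of every other seminorm-penalised MLE, satisfy the local Markov property. But for all $n,d\geq 2$ we construct a graph and a non-empty open set of samples of size $n$ on which none of these limits satisfies the global Markov property. On that set, a complete collineation needs at least $d$ perturbation terms to restore it.
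\end{abstract}

\maketitle

\section{Introduction}

This paper concerns undirected Gaussian graphical models when there are too few observations for a maximum likelihood estimate (MLE) to exist. Much is known about when this happens~\cite{Buhl,Uhler,GS,BDGNST}. A practical response is to add a very small penalty to the likelihood, see e.g.~\cite{Lartigue}. We ask what such an estimate converges to as the regularisation is removed, and whether the limit retains the conditional independence statements that define the model.

For models on directed acyclic graphs (DAGs), limits of this kind were studied by B\'erczi, Hamilton, Reichenbach and Seigal~\cite{BHRS}. They use a complete collineation to turn a sample $f$ into a sample $f+\epsilon f'$ of full rank, called a stabilisation. They prove that the estimated regression coefficients converge as $\epsilon\to0$, and that the limit is an MLE given $f$ if one exists. Their argument rests on the fact that a DAG model is fitted by one least squares problem per vertex. Undirected models have no such decomposition.

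Fix an undirected graph $\Gcal$ on $\{1,\ldots,m\}$. Let $L$ be the space of real symmetric matrices $K$ with $K_{ij}=0$ whenever $i$ and $j$ are distinct and non-adjacent. The model on $\Gcal$ consists of the centred Gaussians whose concentration matrix $K=\Sigma^{-1}$ lies in $L$. A sample is a non-zero matrix $f\in\RR^{n\times m}$ whose rows are the observations. We scale it so that the sample covariance is $S=f\T f$.

A complete collineation extends $f$ to a sequence $(f,f_1,\ldots,f_t)$, in which each term is defined on the kernel of the previous one. We call $t$ its \emph{length}. Given weights $0<w_1<\cdots<w_t$, we form the \emph{weighted stabilisation}
\begin{equation}\label{eq:stab}
\widetilde f(\epsilon)=f+\epsilon^{w_1}f_1+\cdots+\epsilon^{w_t}f_t,\qquad \epsilon>0.
\end{equation}
We compare the MLE given $\widetilde f(\epsilon)$ with \emph{penalised MLEs}. These are the covariance matrices $\Sigma_\tau=K_\tau^{-1}$, where $K_\tau$ minimises
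\begin{equation}\label{eq:pen}
\tr(KS)-\log\det K+\tau\pen(K)
\end{equation}
over positive definite $K\in L$. Here $\pen$ is any seminorm on $L$ for which the minimum is attained for all $\tau>0$. This covers the graphical lasso~\cite{FHT} with known zeros, and ridge regularisation $S\mapsto S+\tau I$. It also covers the stabilisations of~\cite{BHRS}, by taking $\pen(K)=|\tr(K (f')\T f')|$ and $\tau=\epsilon^2$.\\

\textbf{Why several scales?}
In~\cite{BHRS} the terms $f_1,\ldots,f_t$ are added up into one perturbation $f'$, so the length of the collineation plays no role. For undirected graphs the length matters. When the MLE does not exist, the sufficient statistics force linear relations among the variables, and some relations are forced only as a consequence of others. This gives a flag of subspaces. Its number of steps is the \emph{singularity degree} $\sd(f)$, and its last term $W$ is cut out by all the forced relations. Conditioned on $W$, the model has a unique MLE given $f$, the \emph{extended MLE} $\Sigma^*$.

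If a relation is relaxed to have variance $\delta$, then a relation deduced from it may have variance as large as $\sqrt\delta$. The MLE exploits this slack by correlating the first relation with the other variables. In the limit the relation can no longer be observed, and it acts as a hidden confounder. The remedy is to relax each relation by much more than the slack it inherits, which requires a different scale for each step of the flag.\\

\textbf{Main results.}
Our first result carries the programme of~\cite{BHRS} over to all undirected graphs. We call a complete collineation \emph{adapted} if it follows the above flag, see Definition~\ref{def:adapted}. Adapted collineations exist for every sample, and have length $\sd(f)$ when the MLE given $f$ does not exist. Throughout, `almost every' refers to Lebesgue measure on $\RR^{n\times m}$, and $n$ is arbitrary.

\begin{theorem}\label{thm:A}
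Fix a graph $\Gcal$ and a sample $f$. Let $\widetilde f(\epsilon)$ come from an adapted complete collineation, with weights satisfying $w_{j+1}>2w_j$. Let $\Sigma(\epsilon)=K(\epsilon)^{-1}$ be the MLE given $\widetilde f(\epsilon)$. Then:
\begin{enumerate}[(a)]
\item $\Sigma(\epsilon)$ tends to the extended MLE $\Sigma^*$ as $\epsilon\to0$. In particular, the limit is independent of all choices, and is the MLE given $f$ if that exists;
\item $\Sigma^*$ satisfies the global Markov property on $\Gcal$;
\item for almost every $f$, all regression coefficients $-K_{ij}(\epsilon)/K_{ii}(\epsilon)$ have finite limits. These are given by~\eqref{eq:lambda}, and are regression coefficients for $\Sigma^*$.
\end{enumerate}
\end{theorem}

Our second result says that, for generic data, every regularisation above preserves part of the Markov structure.

\begin{theorem}\label{thm:B}
Fix a graph $\Gcal$. For almost every sample $f$, the local Markov property on $\Gcal$ holds for every limit point of a penalised MLE as $\tau\to0$. It also holds for every limit point, as $\epsilon\to0$, of the MLE given any weighted stabilisation of $f$.
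\end{theorem}

One might expect the same for the global Markov property, with several scales needed only for special samples. Our third result shows that this is false, already for two observations of eleven variables.

\begin{theorem}\label{thm:C}
Let $n\geq2$ and $d\geq2$. There is a graph on $m=8d+n-7$ vertices, and a non-empty open set $\Ocal\subseteq\RR^{n\times m}$, such that for every $f\in\Ocal$:
\begin{enumerate}[(a)]
\item no limit point of any penalised MLE $\Sigma_\tau$ as $\tau\to0$ satisfies the global Markov property. Moreover, for small $\tau$ the distance from $\Sigma_\tau$ to its limit points is at least $c\,\tau^{1/2^{d-1}}$, where $c>0$ depends on $f$ and the penalty;
\item if the MLE given a weighted stabilisation of $f$ has a limit point, as $\epsilon\to0$, that satisfies the global Markov property, then there are $d$ weights each more than twice the preceding one. In particular, the complete collineation has length at least $d$;
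\item $\sd(f)=d$.
\end{enumerate}
\end{theorem}

The set $\Ocal$ has positive probability under every distribution in the model. Hence neither the length nor the condition on the weights in Theorem~\ref{thm:A} can be improved in general, even after discarding a null set of samples. Since $\sd(f)\leq m$, the length needed in Theorem~\ref{thm:C} has the largest possible order in $m$, for fixed $n$.\\

\textbf{Related work.}
Extended MLEs in exponential families go back to Barndorff-Nielsen~\cite{BN}; see~\cite{CM} for a general theory and~\cite{SU} for the boundary of Gaussian models. For variables with finitely many states, conditional independence passes to limits. For Gaussians it need not~\cite[Chapter~3]{Lauritzen}. Theorems~\ref{thm:B} and~\ref{thm:C} address whether this failure occurs for estimates computed from generic data.

The flag we use is that of facial reduction~\cite{BW}, and the singularity degree is due to Sturm~\cite{Sturm}, who related it to error bounds. The ridge-regularised MLE is an analogue of the central path of a semidefinite program. That path converges to the analytic centre under strict complementarity~\cite{LSZ}, but not in general~\cite{HKR}. Sremac, Woerdeman and Wolkowicz~\cite{SWW} study the ridge path for arbitrary spectrahedra, and show that its limit has maximal rank. Combining facial reduction certificates with rapidly growing multipliers, as we do in Section~\ref{sec:limit}, is a known device, see e.g.~\cite{LMT}.

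The singularity degree is at most one for all data if and only if $\Gcal$ is chordal~\cite{DPW,Tanigawa}. Tanigawa~\cite{Tanigawa} gives examples where it grows linearly in $m$. These use samples with repeated columns, which have probability zero. For generic data, Gortler and Thurston~\cite{GT} proved that a universally rigid framework has a positive semi-definite stress of maximal rank, so that one step of facial reduction suffices. As a by-product, our construction shows that one step need not suffice for generic frameworks that are not universally rigid, see Remark~\ref{rem:frameworks}.\\

\textbf{Organisation.}
Sections~\ref{sec:geom} and~\ref{sec:stat} contain preliminaries from geometry and statistics, including Theorem~\ref{thm:A}(b). Section~\ref{sec:stab} defines adapted collineations and collects properties shared by all our regularisations. Section~\ref{sec:generic} treats generic samples (Theorem~\ref{thm:B}). Section~\ref{sec:limit} computes the limit MLE (Theorem~\ref{thm:A}(a) and (c)). Section~\ref{sec:bowties} proves Theorem~\ref{thm:C}, and Section~\ref{sec:outlook} states open questions.

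\section{Geometry preliminaries}\label{sec:geom}

We work over $\RR$, with the standard inner products. The standard basis of $\RR^m$ is $e_1,\ldots,e_m$, with coordinates $x_1,\ldots,x_m$. We write $N(i)$ for the set of neighbours of a vertex $i$, and $N[i]=N(i)\cup\{i\}$.

We view concentration matrices as quadratic forms, writing $K(p,q)=p\T Kq$ and $K(p)=K(p,p)$. Thus $L$ is spanned by the monomials $x_ix_j$ with $j\in N[i]$. We evaluate covariance matrices on linear forms, so that $\Sigma(\ell,\ell')=\tr(K\Sigma)$ for the quadratic form $K=\ell\ell'$. The notation $a\asymp b$ means that $a=O(b)$ and $b=O(a)$.

\subsection{Complete collineations}

Appending zero rows to $f$ does not change $S$. When forming complete collineations, we append enough to have at least $m$ rows. An affine lift of a complete collineation with first term $f$ is a sequence of non-zero maps $f_0=f$ and $f_j:\ker f_{j-1}\to\operatorname{coker}f_{j-1}$, ending with an injective map $f_t$, see~\cite{Vainsencher} and~\cite[Section~2]{BHRS}. Taking orthogonal complements, as in~\cite[Construction~1]{BHRS}, gives the description that we use. We omit the words `affine lift'.

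\begin{definition}[Complete collineations]
A \emph{complete collineation of length $t$} with first term $f$ is a sequence $(f_0=f,f_1,\ldots,f_t)$ of non-zero matrices of the same size, whose column spaces are pairwise orthogonal and whose row spaces form an orthogonal decomposition of $\RR^m$.
\end{definition}

\subsection{Facial reduction}

A \emph{completion} of $S$ is a positive semi-definite matrix $X$ that agrees with $S$ on the diagonal and on the edges of $\Gcal$. Equivalently, $X\succeq 0$ and $\tr(KX)=\tr(KS)$ for all $K\in L$. Let $P\subseteq\RR^m$ be the row space of $f$.

\begin{definition}[The facial flag]\label{def:flag}
Set $W_0=\RR^m$. For $k\geq1$, let $W_k=W_k(f)$ be the set of $w\in W_{k-1}$ such that $\Omega(w)=0$ for every $\Omega\in L$ that is positive semi-definite on $W_{k-1}$ and vanishes on $P$. The \emph{singularity degree} $\sd(f)$ is the least $d$ with $W_{d+1}=W_d$. We write $W$ for this last subspace.
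\end{definition}

Each $W_k$ is a linear subspace containing $P$. By adding finitely many of the forms in the definition, we obtain $\Omega_k\in L$ whose restriction to $W_{k-1}$ is positive semi-definite with null space exactly $W_k$. The next lemma is standard~\cite{BW,Sturm}.

\begin{lemma}\label{lem:range}
Every completion of $S$ has image contained in $W$, and some completion has image equal to $W$.
\end{lemma}

\begin{proof}
If a completion $X$ has image in $W_{k-1}$, then $\tr(\Omega_kX)=\tr(\Omega_kS)=0$ shows that it has image in $W_k$. For the second claim, consider the affine space of symmetric matrices with image in $W$ that agree with $S$ on the diagonal and the edges. Suppose none of them is positive definite on $W$. Separating this space from the positive definite cone gives $\Omega\in L$ that is non-zero and positive semi-definite on $W$, with $\tr(\Omega S)\leq0$. Then $\Omega$ vanishes on $P$, so the flag does not stop at $W$, a contradiction.
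\end{proof}

\section{Statistics preliminaries}\label{sec:stat}

\subsection{The extended MLE}

Consider a linear space of quadratic forms on a Euclidean space that contains a positive definite form, and let $X\succ0$. The function $\tr(KX)-\log\det K$ is strictly convex with compact sublevel sets. It therefore has a unique minimiser $K$ among the positive definite forms in the space. This minimiser satisfies $\tr(\Omega K^{-1})=\tr(\Omega X)$ for all $\Omega$ in the space.

The MLE given $f$ is obtained by minimising $\tr(KS)-\log\det K$ over positive definite $K\in L$. It exists if and only if $S$ has a positive definite completion, that is, if and only if $\sd(f)=0$. It is then the unique positive definite completion whose inverse lies in $L$, see~\cite{Uhler}.

Conditioning the model on the subspace $W$ replaces $K$ by $K|_W$. In the function $\tr(KS)-\log\det(K|_W)$ we may replace $S$ by a completion with image $W$. Hence this function has a unique minimiser $Q^*$ among the positive definite elements of $L|_W$.

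\begin{definition}[Extended MLE]
The \emph{extended MLE} given $f$ is the positive semi-definite matrix $\Sigma^*$ with image $W$ and $\Sigma^*|_W=(Q^*)^{-1}$.
\end{definition}

The equations for the minimiser say that $\Sigma^*$ is a completion of $S$. Every completion $X$ therefore satisfies $\tr(Q^*X|_W)=\dim W$. By the inequality of arithmetic and geometric means, $\Sigma^*$ is the unique completion that maximises $\det(X|_W)$.

\subsection{Markov properties}

Let $Y$ be a centred Gaussian vector with possibly singular covariance $\Sigma$. The \emph{local Markov property} says that $Y_i$ is independent of the variables outside $N[i]$ given $Y_{N(i)}$, for each $i$. The \emph{global Markov property} says that $Y_I$ and $Y_J$ are independent given $Y_M$, for every partition $I,M,J$ of the vertices with no edge between $I$ and $J$. For $\Sigma\succ0$, both are equivalent to $\Sigma^{-1}\in L$, see~\cite{Lauritzen}.

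Numbers $(\lambda_{ij})_{j\in N(i)}$ are \emph{regression coefficients} for $\Sigma$ if $Y_i-\sum_{j\in N(i)}\lambda_{ij}Y_j$ is uncorrelated with $Y_l$ for all $l\neq i$. For $\Sigma=K^{-1}$ in the model, they are $\lambda_{ij}=-K_{ij}/K_{ii}$.

\begin{proposition}[Theorem~\ref{thm:A}(b)]\label{prop:global}
The extended MLE satisfies the global Markov property.
\end{proposition}

\begin{proof}
Let $Y$ have covariance $\Sigma^*$, and let $I,M,J$ be as above. Write $Y_J=HY_M+Y'$ with $Y'$ independent of $Y_M$. Consider the linear involution
$$\iota(x_I,x_M,x_J)=(x_I,\,x_M,\,2Hx_M-x_J),$$
which changes the sign of $Y'$. It preserves the marginals of $Y$ on $I\cup M$ and on $M\cup J$. Hence the covariance of $\iota Y$ is a completion, and $\iota W\subseteq W$ by Lemma~\ref{lem:range}. An involution of $W$ has determinant $\pm1$. So this completion also maximises the determinant on $W$, and equals $\Sigma^*$. It follows that $Y'$ is uncorrelated with $Y_I$, as required.
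\end{proof}

We will detect failures of the global Markov property as follows.

\begin{lemma}\label{lem:test}
Let $\Sigma_0$ have image $W$ and satisfy the global Markov property. Put $Q_0=(\Sigma_0|_W)^{-1}$. If $p,q\in W$ have disjoint supports with no edge between them, then $Q_0(p,q)=0$.
\end{lemma}

\begin{proof}
Let $I$ and $J$ be the supports. Given that the other coordinates vanish, the Gaussian is supported on $W\cap\RR^{I\cup J}$, where its concentration is the restriction of $Q_0$. By assumption it is the product of a Gaussian on a subspace of $\RR^I$ and a Gaussian on a subspace of $\RR^J$. These subspaces are therefore orthogonal for $Q_0$, and they contain $p$ and $q$ respectively.
\end{proof}

\section{From complete collineations to weighted stabilisations}\label{sec:stab}

Put $S_j=f_j\T f_j$. By orthogonality of the column spaces, the weighted stabilisation~\eqref{eq:stab} has sample covariance
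\begin{equation}\label{eq:Seps}
S(\epsilon)=S+\epsilon^{2w_1}S_1+\cdots+\epsilon^{2w_t}S_t .
\end{equation}
This matrix is positive definite, so the MLE $\Sigma(\epsilon)$ given $\widetilde f(\epsilon)$ exists and is unique.

\begin{definition}[Adapted collineations]\label{def:adapted}
Let $d=\sd(f)\geq1$. A complete collineation is \emph{adapted} if it has length $d$ and the rows of $f_0,\ldots,f_j$ span $W_{d-j}$ for each $1\leq j\leq d$. If $\sd(f)=0$, we call every complete collineation with first term $f$ adapted.
\end{definition}

To construct one, choose $f_1$ with row space $W_{d-1}\cap P^\perp$, and $f_j$ with row space $W_{d-j}\cap W_{d-j+1}^\perp$ for $j\geq2$. The column spaces can be taken orthogonal because there are at least $m$ rows.

The following notion lets us treat stabilisations and penalties together.

\begin{definition}[Approximating sequences]
A sequence of covariance matrices $\Sigma=K^{-1}$ in the model is an \emph{approximating sequence} for $f$ if it converges to a completion $\Sigma_0$ of $S$ and $\tr(KS)$ is bounded.
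\end{definition}

We suppress the index of the sequence. Along it, $\tr(K\Sigma^*)=\tr(KS)$ is bounded. Hence $K|_W$ is bounded and $\Sigma\succeq c\Sigma^*$ for some $c>0$. In particular, $\Sigma_0$ has image exactly $W$.

\begin{lemma}\label{lem:approx}
Every sequence $\Sigma(\epsilon)$ with $\epsilon\to0$, and every sequence of penalised MLEs $\Sigma_\tau$ with $\tau\to0$, has a subsequence that is an approximating sequence. Moreover, there is $c>0$ such that for $\tau\leq1$ and $\Omega\in L$,
\begin{equation}\label{eq:penbounds}
|\tr(\Omega\Sigma_\tau)-\tr(\Omega S)|\leq\tau\pen(\Omega)\qquad\text{and}\qquad\Sigma_\tau\succeq c\tau I.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\Sigma(\epsilon)$ is a completion of $S(\epsilon)$. So it is bounded, and its limit points are completions of $S$. Also $\tr(K(\epsilon)S)\leq\tr(K(\epsilon)S(\epsilon))=m$.

For penalised MLEs, varying $K_\tau$ in the directions $\pm\Omega$ in~\eqref{eq:pen} gives the first inequality. Again $\Sigma_\tau$ is bounded and its limit points are completions of $S$. Varying the scale of $K_\tau$ gives $\tr(K_\tau S)+\tau\pen(K_\tau)=m$, so $\tr(K_\tau S)\leq m$.

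Finally, no non-zero positive semi-definite $\Omega\in L$ has $\tr(\Omega S)=\pen(\Omega)=0$, since~\eqref{eq:pen} would be unbounded below in that direction. By compactness, $\tr(\Omega S)+\pen(\Omega)\geq c'\tr\Omega$ for all positive semi-definite $\Omega\in L$ and some $c'>0$. Thus $c'\tau\tr K_\tau\leq m$, which gives the second inequality.
\end{proof}

\section{Generic samples}\label{sec:generic}

Regression coefficients at a vertex can blow up if its neighbours satisfy a linear relation much more accurately than they predict the vertex. We show that, for generic samples, no relation among the neighbours appears in the facial flag before a relation involving the vertex itself.

\begin{definition}[Regular samples]
A sample is \emph{regular} if it has a neighbourhood in $\RR^{n\times m}$ on which the numbers $\dim W_k$ and the sets $\{i:e_i\in W_k\}$ are constant, for all $k$.
\end{definition}

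The flag stops after at most $m$ steps, so these data take finitely many values. By the Tarski--Seidenberg theorem, each value is taken on a semialgebraic set. The boundary of a semialgebraic set has measure zero. Hence almost every sample is regular.

\begin{proposition}[Relations among the neighbours of a vertex]\label{prop:regular}
Let $f$ be regular and suppose $e_i\in W_k$. Then the coordinate projection $W_k\to\RR^{N[i]}$ is surjective.
\end{proposition}

\begin{proof}
We use induction on $k$, the case $k=0$ being clear. Suppose that a non-zero linear form $\rho$ in the variables of $N[i]$ vanishes on $W_k$. By induction, it does not vanish on $W_{k-1}$. Since $\Omega_k|_{W_{k-1}}$ is positive semi-definite with null space $W_k$, there is $\xi\in W_{k-1}$ with
$$\Omega_k(\xi,w)=\rho(w)\quad\text{for all }w\in W_{k-1},$$
and $\rho(\xi)=\Omega_k(\xi)>0$. For small $c\neq0$, the map $T_c(x)=x-cx_i\xi$ is invertible and preserves $W_{k-1}$. On $W_{k-1}$, the form $\Omega_k\circ T_c$ agrees with
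$$\Omega^c=\Omega_k-2c\,x_i\rho+c^2\rho(\xi)\,x_i^2 .$$
This form lies in $L$, because $\rho$ involves only the variables of $N[i]$.

Let $f^c$ be obtained by applying $T_c^{-1}$ to each row of $f$. Its rows lie in $W_{k-1}$. We claim that $W_j(f^c)=W_j$ for $j\leq k-1$. If this holds for $j-1$, then $\Omega_j$ is one of the forms defining $W_j(f^c)$, since it vanishes on $W_j\supseteq W_{k-1}$. So $W_j(f^c)\subseteq W_j$, and the dimensions agree by regularity. This proves the claim.

Now $\Omega^c$ is positive semi-definite on $W_{k-1}(f^c)$ and vanishes on the row space of $f^c$. Hence it vanishes on $W_k(f^c)$. But $\Omega_k(e_i)=\rho(e_i)=0$, so $\Omega^c(e_i)=c^2\rho(\xi)>0$. Thus $e_i\notin W_k(f^c)$ for all small $c\neq0$, contradicting regularity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Let $f$ be regular. By Lemma~\ref{lem:approx}, it suffices to consider the limit $\Sigma_0$ of an approximating sequence. Let $Y$ have covariance $\Sigma_0$, and fix a vertex $i$.

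Suppose $e_i\in W$. Since $\Sigma_0$ has image $W$, its principal submatrix on $N[i]$ is invertible by Proposition~\ref{prop:regular}. Conditional covariances given $Y_{N(i)}$ are therefore continuous at $\Sigma_0$, and the local Markov property at $i$ passes to the limit.

Suppose $e_i\notin W$. Replace the residual of $Y_i$ on $Y_{N(i)}$ by a copy independent of $Y$. The new covariance is again a completion. If the residual were non-zero, its image would contain $e_i$, contradicting Lemma~\ref{lem:range}. So $Y_i$ is a function of $Y_{N(i)}$, and the local Markov property at $i$ holds.
\end{proof}

\section{MLEs given adapted stabilisations in the limit}\label{sec:limit}

We work under the assumptions of Theorem~\ref{thm:A}. If $\sd(f)=0$, then by Lemma~\ref{lem:approx} every limit point of $\Sigma(\epsilon)$ is a positive definite completion with inverse in $L$. So $\Sigma(\epsilon)$ tends to the MLE given $f$, and the theorem follows. From now on let $d=\sd(f)\geq1$.

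\subsection{The limit is the extended MLE}

Put $E_k=W_{k-1}\cap W_k^\perp$ for $1\leq k\leq d$, and $E_{d+1}=W$. Thus $W_{k-1}=E_k\oplus\cdots\oplus E_{d+1}$. With $w_0=0$, set $\delta_k=\epsilon^{2w_{d+1-k}}$ for $1\leq k\leq d+1$. The condition on the weights says that
\begin{equation}\label{eq:scales}
\sqrt{\delta_{k-1}}=o(\delta_k)\quad\text{for }2\leq k\leq d+1,\qquad\delta_{d+1}=1.
\end{equation}
Let $D$ be the symmetric matrix that acts on $E_k$ as multiplication by $\sqrt{\delta_k}$.

Each $E_k$ carries a model of its own. Let $\Qcal_k$ be the set of positive definite forms $Q$ on $E_k$ such that the form $Q\oplus0$ on $W_{k-1}$ is the restriction of an element of $L$. This is the positive definite part of a linear space. It contains $\Omega_k|_{E_k}$ for $k\leq d$, and $Q^*$ for $k=d+1$.

For $k\leq d$, let $M_k$ be the diagonal block of $S_{d+1-k}$ on $E_k$, and let $M_{d+1}=\Sigma^*|_W$. These are positive definite. Let $Q_k$ be the unique minimiser of $\tr(QM_k)-\log\det Q$ over $\Qcal_k$. In particular, $Q_{d+1}=Q^*$. Choose $K^{(k)}\in L$ that restricts to $Q_k\oplus0$ on $W_{k-1}$.

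\begin{proposition}[The MLE splits across scales]\label{prop:split}
As $\epsilon\to0$, we have
$$DK(\epsilon)D\longrightarrow Q:=Q_1\oplus\cdots\oplus Q_{d+1}.$$
\end{proposition}

\begin{proof}
The matrix $\Sigma^*+S(\epsilon)-S$ is a completion of $S(\epsilon)$. Put
$$X_\epsilon=D^{-1}(\Sigma^*+S(\epsilon)-S)D^{-1}.$$
The image of $S_{d+1-k}$ is $E_k$ for $k<d$, and the image of $S_1$ lies in $E_d\oplus E_{d+1}$. Hence $X_\epsilon$ tends to $X_0:=M_1\oplus\cdots\oplus M_{d+1}\succ0$. The matrix $DK(\epsilon)D$ minimises
$$\Phi_\epsilon(B)=\tr(BX_\epsilon)-\log\det B$$
over the positive definite elements of $DLD$.

We first construct a competitor. The $(i,j)$ block of $\delta_k^{-1}DK^{(k)}D$ is $\sqrt{\delta_i\delta_j}/\delta_k$ times that of $K^{(k)}$. If $i,j\geq k$, it vanishes unless $i=j=k$, when it is $Q_k$. If $i<k$ or $j<k$, it tends to zero by~\eqref{eq:scales}. So $D(\sum_k\delta_k^{-1}K^{(k)})D\to Q$, and therefore
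$$\limsup_{\epsilon\to0}\Phi_\epsilon(DK(\epsilon)D)\leq\Phi_0(Q).$$
Since $X_0\succ0$, it follows that $DK(\epsilon)D$ stays in a compact set of positive definite matrices. Any limit point $B$ satisfies $\Phi_0(B)\leq\Phi_0(Q)$.

For $i,j\geq k$, the $(i,j)$ block of $\delta_kK(\epsilon)$ is $\delta_k/\sqrt{\delta_i\delta_j}$ times that of $DK(\epsilon)D$. Along the sequence that defines $B$, we thus have
\begin{equation}\label{eq:restrict}
\delta_kK(\epsilon)|_{W_{k-1}}\longrightarrow B_{kk}\oplus0 .
\end{equation}
The linear space $L|_{W_{k-1}}$ is closed, so $B_{kk}\in\Qcal_k$. Fischer's inequality states that $\det B\leq\prod_k\det B_{kk}$, with equality only if $B$ is block diagonal. It gives
$$\Phi_0(B)\geq\sum_k\big(\tr(B_{kk}M_k)-\log\det B_{kk}\big)\geq\Phi_0(Q).$$
Both inequalities must be equalities. Hence $B$ is block diagonal and $B_{kk}=Q_k$ for all $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}(a)]
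We have $\Sigma(\epsilon)=D(DK(\epsilon)D)^{-1}D$, and $D$ tends to the orthogonal projection onto $W$. So $\Sigma(\epsilon)\to0\oplus(Q^*)^{-1}=\Sigma^*$.
\end{proof}

\begin{remark}[Complete quadrics]
The forms $Q_k\oplus0$ make up a complete quadric: each is defined on the null space of the previous one, and the last is non-degenerate. Proposition~\ref{prop:split} thus assigns a complete quadric to an adapted complete collineation. Each term of the quadric is an ordinary MLE, computed from a single term of the collineation.
\end{remark}

\subsection{The regression coefficients converge}

\begin{proof}[Proof of Theorem~\ref{thm:A}(c)]
Let $f$ be regular and fix a vertex $i$. Let $k\leq d+1$ be maximal with $e_i\in W_{k-1}$. Then $e_i$ has a non-zero component in $E_k$, so $K^{(k)}_{ii}>0$.

Let $j\in N[i]$. By Proposition~\ref{prop:regular}, some $w\in W_{k-1}$ agrees with $e_j$ on the coordinates in $N[i]$. Then $K(e_i,w)=K_{ij}$ for every $K\in L$. By~\eqref{eq:restrict} and Proposition~\ref{prop:split},
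$$\delta_kK_{ij}(\epsilon)=\delta_kK(\epsilon)(e_i,w)\longrightarrow K^{(k)}(e_i,w)=K^{(k)}_{ij}.$$
Hence, for $j\in N(i)$,
\begin{equation}\label{eq:lambda}
\lambda_{ij}:=\lim_{\epsilon\to0}\left(-\frac{K_{ij}(\epsilon)}{K_{ii}(\epsilon)}\right)=-\frac{K^{(k)}_{ij}}{K^{(k)}_{ii}} .
\end{equation}
The equations that define regression coefficients are polynomial in the coefficients and the covariance. They pass to the limit, so the $\lambda_{ij}$ are regression coefficients for $\Sigma^*$.
\end{proof}

\section{Chains of bowties}\label{sec:bowties}

In this section we prove Theorem~\ref{thm:C}. We construct the graphs and samples in Section~\ref{subsec:graphs}, and determine their forced relations in Section~\ref{subsec:relations}. In Section~\ref{subsec:markov} we show that the global Markov property in the limit requires these relations to be relaxed on separated scales.

\subsection{The graphs and samples}\label{subsec:graphs}

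\begin{construction}
A \emph{block} is the graph on eleven vertices in Figure~\ref{fig:block}. It consists of five triangles
$$A=\{o,a_1,a_2\},\quad B=\{o,b_1,b_2\},\quad A'=\{o',a_1',a_2'\},\quad B'=\{o',b_1',b_2'\},\quad C=\{v,b_1,b_1'\},$$
together with all edges between $\{a_j,b_j\}$ and $\{a_j',b_j'\}$, for $j=1,2$. We call these five sets the \emph{triples} of the block. The first four are its \emph{inputs}, and $C$ is its \emph{output}.

Take $d-1$ blocks. Identify $(v,b_1,b_1')$ in each block with $(o,a_1,a_2)$ in the next. Add a set $Z$ of $n-2$ vertices, each adjacent to every other vertex. Call the result $\overline\Gcal$. The graph $\Gcal$ is obtained from $\overline\Gcal$ by deleting the edge $b_1b_1'$ of each block. It has $3+8(d-1)+(n-2)=8d+n-7$ vertices. We write $R_1$ for the triple $A$ of the first block, and $R_{k+1}$ for the output of block $k$.

Let $\mathbf y_1,\ldots,\mathbf y_n$ be the standard basis of $\RR^n$. Define a sample $f^\circ$ whose columns in each block are
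$$\mathbf y_1\ \text{ at } a_1,b_1,a_2',b_2',\qquad\mathbf y_2\ \text{ at }a_2,b_2,a_1',b_1',\qquad\mathbf y_1+\mathbf y_2\ \text{ at }o,o',v,$$
and whose columns at $Z$ are $\mathbf y_3,\ldots,\mathbf y_n$. This is consistent with the identifications. The set $\Ocal$ is a sufficiently small open neighbourhood of $f^\circ$.
\end{construction}

\begin{figure}[htbp]
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=0pt,minimum size=7mm},line width=0.7pt]
\node (o) at (-4,0) {$o$};
\node (a1) at (-1.8,1.8) {$a_1$};
\node (a2) at (-1.8,0.6) {$a_2$};
\node (b2) at (-1.8,-0.6) {$b_2$};
\node (b1) at (-1.8,-1.8) {$b_1$};
\node (p) at (4,0) {$o'$};
\node (c1) at (1.8,1.8) {$a_1'$};
\node (c2) at (1.8,0.6) {$a_2'$};
\node (d2) at (1.8,-0.6) {$b_2'$};
\node (d1) at (1.8,-1.8) {$b_1'$};
\node (v) at (0,-2.8) {$v$};
\foreach \x/\y in {o/a1,o/a2,a1/a2,o/b1,o/b2,b1/b2,p/c1,p/c2,c1/c2,p/d1,p/d2,d1/d2,a1/c1,a1/d1,b1/c1,a2/c2,a2/d2,b2/c2,b2/d2,v/b1,v/d1}
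  \draw (\x) -- (\y);
\draw[dashed] (b1) -- (d1);
\end{tikzpicture}
\caption{A block. The dashed edge belongs to $\overline\Gcal$ but not to $\Gcal$.}
\label{fig:block}
\end{figure}

Fix $f\in\Ocal$. Subtracting multiples of the coordinates in $Z$ from the other coordinates preserves $L$. It also preserves the global Markov property, since every set separating two vertices contains $Z$. It takes seminorms to seminorms and preserves the form of~\eqref{eq:Seps}, which is all that we will use about stabilisations in the lower bounds. So we may assume that the columns outside $Z$ are orthogonal to those in $Z$. They then lie in a plane, and remain close to the columns of $f^\circ$. The matrix $S$ is now block diagonal, and $P=P'\oplus\RR^Z$ with $\dim P'=2$.

The three columns of a triple $R$ are pairwise independent. Hence there is a linear form $\eta_R$ in the variables of $R$ that vanishes on $P$. It is unique up to scale, and its three coefficients are non-zero. Within a fixed block, we use the name of each vertex of an input for a non-zero multiple of its coordinate, chosen so that $o=x_o$, $o'=x_{o'}$ and
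$$\eta_A=a_1+a_2-o,\quad\eta_B=b_1+b_2+o,\quad\eta_{A'}=a_1'+a_2'-o',\quad\eta_{B'}=b_1'+b_2'+o'.$$
This fixes the scale of every $\eta_R$ except $\eta_{R_d}$, which we scale arbitrarily. The construction rests on the following identity in block $k$, valid for every $f\in\Ocal$:
\begin{equation}\label{eq:Psi}
\Psi_k:=(a_1+b_1)(a_1'+b_1')-(a_2+b_2)(a_2'+b_2')=\sum_{R\in\{A,B,A',B'\}}\eta_R\,\phi_R,
\end{equation}
where $\phi_A=\phi_B=a_1'+b_1'$ and $\phi_{A'}=\phi_{B'}=-(a_2+b_2)$.

In both $\Psi_k$ and $\eta_{R_{k+1}}^2$, the only monomial outside $L$ is $b_1b_1'$. So there are scalars $c_k$ such that the forms
\begin{equation}\label{eq:Theta}
\Theta_1=\eta_{R_1}^2,\qquad\Theta_{k+1}=\eta_{R_{k+1}}^2+c_k\Psi_k\quad(1\leq k\leq d-1)
\end{equation}
lie in $L$. They vanish on $P$.

\subsection{The forced relations}\label{subsec:relations}

List the triples block by block, in the order $A,B,A',B',C$, without repetition. Each contains a vertex that lies in no earlier triple, so the $\eta_R$ are linearly independent. We show that they span all the forced relations.

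\begin{lemma}\label{lem:W}
If $\Ocal$ is small enough, then $W=\bigcap_R\ker\eta_R$ and $1\leq\sd(f)\leq d$.
\end{lemma}

\begin{proof}
If $R$ is a triangle of $\Gcal$, then $\eta_R^2\in L$, so $\eta_R$ vanishes on $W_1$. This applies to all triples except $R_2,\ldots,R_d$. Suppose the four input relations of block $k$ vanish on $W_k$. Then $\Theta_{k+1}$ restricts to $\eta_{R_{k+1}}^2$ on $W_k$, so $\eta_{R_{k+1}}$ vanishes on $W_{k+1}$. By induction, $W_d\subseteq\bigcap_R\ker\eta_R$. By Lemma~\ref{lem:range}, it remains to find a completion with this intersection as its image.

Fix a block. Let $U$ be the space of linear forms in its eleven variables, modulo its five relations. It has a basis $u_0,u_1,u_2,u_0',u_1',u_2'$ in which
\begin{equation}\label{eq:basis}
a_1=u_0+u_1,\quad b_1=u_0-u_1,\quad a_2=-u_0+u_2,\quad b_2=-u_0-u_2,\quad o=u_1+u_2,
\end{equation}
and likewise with primes. Define a symmetric bilinear form $\Delta$ on $U$ as follows. The vectors $u_0,u_0'$ are orthonormal, and orthogonal to the other basis vectors. On $(u_1,u_2,u_1',u_2')$ the Gram matrix is
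$$\begin{pmatrix}-1&1&0&-3\\1&-1&-3&0\\0&-3&-1&1\\-3&0&1&-1\end{pmatrix}.$$
By~\eqref{eq:basis}, $\Delta$ vanishes identically on $\langle a_1,a_2\rangle$, on $\langle b_1,b_2\rangle$, and on their primed versions. For $j=1,2$, the space $\langle a_j,b_j\rangle=\langle u_0,u_j\rangle$ is orthogonal to $\langle a_j',b_j'\rangle$. Finally, $x_v\in\langle b_1,b_1'\rangle$ in $U$. So $\Delta(x_i,x_j)=0$ whenever $i=j$ or $ij$ is an edge of the block, including the dashed edge.

The matrix $S$ defines a positive semi-definite form of rank two on $U$. For $f=f^\circ$, its null space has basis $u_0,\,u_0',\,u_1-u_2',\,u_2-u_1'$. In this basis $\Delta$ has Gram matrix
$$\begin{pmatrix}1&0\\0&1\end{pmatrix}\oplus\begin{pmatrix}4&2\\2&4\end{pmatrix}\succ0 .$$
The null space varies continuously with $f$. So $\Delta$ is positive definite on it for all $f\in\Ocal$, if $\Ocal$ is small enough. Hence $S+s\Delta$ is positive definite on $U$ for small $s>0$.

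We obtain on each block a Gaussian vector whose support is cut out by the five relations, and whose covariance agrees with $S$ on the diagonal and on all edges of the block. Consecutive blocks have the same marginal on their common triple. Glue them one after another, conditionally independently given that triple. Then add an independent vector on $Z$ with covariance $S_{ZZ}$. The resulting covariance is a completion with image $\bigcap_R\ker\eta_R$.
\end{proof}

We will use the following \emph{extension property}. The space $P'$ restricts isomorphically onto the plane $\eta_R=0$ in $\RR^R$. So any vector on one block that satisfies its five relations extends to a vector of $W$: use an element of $P'$ on the earlier blocks, another on the later blocks, and zero on $Z$. The extension vanishes on the earlier blocks if the vector vanishes on $A$. It vanishes on the later blocks if the vector vanishes on $C$.

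Let $\overline L\supseteq L$ be the space of forms associated with $\overline\Gcal$.

\begin{lemma}\label{lem:kernel}
Every form in $\overline L$ that vanishes on $W$ can be written as $\sum_R\eta_R\ell_R+\sum_k\kappa_k\Psi_k$, where $\kappa_k\in\RR$ and $\ell_R$ is a linear form in the variables of $R\cup Z$.
\end{lemma}

\begin{proof}
The coordinates in $Z$ are unconstrained on $W$. So the terms quadratic in them vanish, and the coefficient of each $x_z$ is a combination of the $\eta_R$. We may therefore assume $Z=\emptyset$. We use induction on the number of blocks, starting from the single triangle $R_1$. There, a form that vanishes on $\ker\eta_{R_1}$ is divisible by $\eta_{R_1}$.

Consider the last block. Modulo forms $\eta_R\ell_R$, eliminate $x_v$ from the monomials in the variables of $C$. Then eliminate $b_2$, $a_2'$ and $b_2'$ from the monomials in the variables of $B$, $A'$ and $B'$ respectively. What remains is $K^-+K^\times+K^+$. Here $K^-$ is a form for the chain with one block fewer, $K^\times$ is a combination of the eight monomials occurring in $\Psi_{d-1}$, and $K^+$ is a combination of
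$$ob_1,\quad b_1^2,\quad (o')^2,\quad o'a_1',\quad (a_1')^2,\quad o'b_1',\quad (b_1')^2 .$$
The space $W$ is parametrised by the corresponding space for the shorter chain together with the free coordinates $b_1,o',a_1',b_1'$. The part of degree one in the primed coordinates is $K^\times$, so it vanishes on $W$. By~\eqref{eq:basis}, the two spaces $\langle u_0,u_j\rangle\otimes\langle u_0',u_j'\rangle$ meet in the line spanned by $u_0\otimes u_0'$. Hence $K^\times$ is a multiple of $\Psi_{d-1}$. The seven monomials above involve the free coordinates and are linearly independent on $W$, so $K^+=0$. The induction hypothesis applies to $K^-$.
\end{proof}

\subsection{When is a limit globally Markov?}\label{subsec:markov}

\begin{proposition}[The Markov property separates the scales]\label{prop:scales}
Let $f\in\Ocal$, and let $\Sigma\to\Sigma_0$ be an approximating sequence. Put $\sigma_R=\Sigma(\eta_R,\eta_R)$. For each input $R$ of block $k$:
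\begin{enumerate}[(a)]
\item $\sqrt{\sigma_R}=O(\sigma_{R_{k+1}})$;
\item if $\Sigma_0$ satisfies the global Markov property, then $\sqrt{\sigma_R}=o(\sigma_{R_{k+1}})$.
\end{enumerate}
In case (b), moreover, $\tr(\Theta_k\Sigma)/\sigma_{R_k}\to1$ for $1\leq k\leq d$.
\end{proposition}

\begin{proof}
It is enough to show that every subsequence has a further subsequence along which the claims hold. We may therefore pass to subsequences freely. Let $K=\Sigma^{-1}$. Choose vectors $\pi_R\in\RR^m$ dual to the forms $\eta_R$, and put $\mu_R=K(\pi_R)$. By Lemma~\ref{lem:W}, we have $\sigma_R\to0$. The Cauchy--Schwarz inequality gives $\mu_R\sigma_R\geq1$, so $\mu_R\to\infty$.

\emph{Step 1: a normal form for $K$.} Recall that $K|_W$ is bounded. Fix a complement in $\overline L$ to the forms that vanish on $W$. The component of $K$ in this complement is bounded. So Lemma~\ref{lem:kernel} and~\eqref{eq:Psi} give
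\begin{equation}\label{eq:normal}
K=\sum_R\eta_R\ell_R+\sum_k\kappa_k\Psi_k+O(1)=\sum_R\eta_Rh_R+O(1),
\end{equation}
where $h_R=\ell_R+\kappa_k\phi_R$ if $R$ is an input of block $k$, and $h_{R_d}=\ell_{R_d}$.

For fixed $w\in W$, we have $2K(\pi_R,w)=h_R(w)+O(1)$. By Cauchy--Schwarz, $h_R|_W=O(\sqrt{\mu_R})$. In the span of $\phi_R$ and the variables of $R\cup Z$, only the multiples of $\eta_R$ vanish on $W$. This follows from~\eqref{eq:basis} and the extension property; for $R_d$ we omit $\phi_R$. Hence $h_R$ is a multiple of $\eta_R$ plus $O(\sqrt{\mu_R})$. Since $\mu_R=h_R(\pi_R)+O(1)$, we obtain
\begin{equation}\label{eq:h}
h_R=\mu_R\eta_R+O(\sqrt{\mu_R}).
\end{equation}
The variables of $\phi_R$ lie outside $R\cup Z$. So~\eqref{eq:h} gives $\ell_R=\mu_R\eta_R+O(\sqrt{\mu_R})$ and
\begin{equation}\label{eq:kappa1}
\kappa_k=O(\sqrt{\mu_R})\quad\text{for each input $R$ of block $k$.}
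\end{equation}

The monomial $b_1b_1'$ of block $k$ does not occur in $K$, because $K\in L$. In the first expression in~\eqref{eq:normal}, it occurs only in $\eta_{R_{k+1}}\ell_{R_{k+1}}$, in $\kappa_k\Psi_k$, and in the bounded term. Comparing coefficients gives
\begin{equation}\label{eq:kappa2}
|\kappa_k|\asymp\mu_{R_{k+1}} .
\end{equation}

\emph{Step 2: the limit.} After passing to a subsequence, we have limits
$$K|_W\to K_0,\qquad\frac{h_R|_W}{2\sqrt{\mu_R}}\to g_R,\qquad\frac{\kappa_k}{2\sqrt{\mu_R}}\to\theta_R,$$
the last for each input $R$ of block $k$. On $W$, the form $g_R$ is $\theta_R\phi_R$ plus a form in the variables of $R\cup Z$, with the first term absent for $R_d$. For distinct triples $R$ and $T$, equations~\eqref{eq:normal} and~\eqref{eq:h} give $K(\pi_R,\pi_T)=O(\sqrt{\mu_R}+\sqrt{\mu_T})=o(\sqrt{\mu_R\mu_T})$. Therefore, for $w\in W$ and real numbers $y_R$,
\begin{equation}\label{eq:limitform}
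K\Big(w+\sum_R\frac{y_R\pi_R}{\sqrt{\mu_R}}\Big)\longrightarrow K_0(w)+\sum_R\big(2y_Rg_R(w)+y_R^2\big).
\end{equation}
Regard $(w,y)$ as coordinates on $\RR^m$. Under $\Sigma$, the marginal concentration of $w$ is the Schur complement obtained by minimising the left-hand side over $y$. The marginal covariance of $w$ tends to $\Sigma_0|_W$. Hence
\begin{equation}\label{eq:Q0}
Q_0:=(\Sigma_0|_W)^{-1}=K_0-\sum_Rg_R^2 .
\end{equation}
In particular, the limit in~\eqref{eq:limitform} is positive definite. So the variance of $y_R=\sqrt{\mu_R}\,\eta_R$ has a finite positive limit, that is, $\sigma_R\asymp1/\mu_R$. Together with~\eqref{eq:kappa1} and~\eqref{eq:kappa2}, this proves (a).

\emph{Step 3: the Markov property.} Assume that $\Sigma_0$ is globally Markov. If $p,q\in W$ have disjoint supports with no edge between them, then $K(p,q)=0$, and so $K_0(p,q)=0$. By Lemma~\ref{lem:test} and~\eqref{eq:Q0},
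\begin{equation}\label{eq:sum}
\sum_Rg_R(p)\,g_R(q)=0 .
\end{equation}

Fix block $k$. Let $p_A$ have $a_1=1$ and $a_2=-1$, and vanish at the other eight vertices of the inputs. Its value at $v$ is determined by $\eta_C=0$, and we extend it to $W$ by the extension property. Define $p_B$, $p_{A'}$ and $p_{B'}$ in the same way. Call a vertex outside block $k$ \emph{earlier} or \emph{later} according to the blocks that contain it. The supports of these four vectors are contained in
$$\{a_1,a_2\}\cup\{\text{earlier}\},\quad\{b_1,b_2,v\}\cup\{\text{later}\},\quad\{a_1',a_2'\},\quad\{b_1',b_2',v\}\cup\{\text{later}\},$$
respectively. So~\eqref{eq:sum} applies to the pairs $(p_A,p_B)$ and $(p_{A'},p_{B'})$.

Only the inputs of block $k$ contribute to these two sums. Indeed, if $R$ is an input of an earlier block, then $g_R$ vanishes on $p_B$ and $p_{B'}$. If $R$ is an input of a later block, or $R=R_d$, then $g_R$ vanishes on $p_A$ and $p_{A'}$. For the pair $(p_A,p_B)$ we have $g_A(p_B)=g_B(p_A)=0$, while $g_R(p_A)=g_R(p_B)=\theta_R$ for $R\in\{A',B'\}$. Thus~\eqref{eq:sum} reads $\theta_{A'}^2+\theta_{B'}^2=0$. In the same way, the pair $(p_{A'},p_{B'})$ gives $\theta_A^2+\theta_B^2=0$.

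So $\kappa_k=o(\sqrt{\mu_R})$ for all four inputs. With~\eqref{eq:kappa2} and $\sigma_R\asymp1/\mu_R$, this proves (b). Finally, $\tr(\Theta_1\Sigma)=\sigma_{R_1}$, and by~\eqref{eq:Psi} and~\eqref{eq:Theta},
$$\tr(\Theta_{k+1}\Sigma)=\sigma_{R_{k+1}}+c_k\sum_R\Sigma(\eta_R,\phi_R),$$
where $R$ runs over the inputs of block $k$. Each term of the sum is $O(\sqrt{\sigma_R})$, hence $o(\sigma_{R_{k+1}})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
By Lemma~\ref{lem:approx}, every limit point under consideration is the limit of an approximating sequence of the same estimates.

(a) By~\eqref{eq:penbounds} we have $\sigma_{R_1}\geq c\tau$. Since $\tr(\Theta_2S)=0$, we also have $\tr(\Theta_2\Sigma_\tau)=O(\tau)$. If a limit point were globally Markov, Proposition~\ref{prop:scales} would give $\sigma_{R_2}=O(\tau)$ and $\sqrt\tau=o(\sigma_{R_2})$, which is impossible.

For the rate, we iterate Proposition~\ref{prop:scales}(a) to get $\tau^{1/2^{d-1}}=O(\sigma_{R_d})$ along any approximating sequence of penalised MLEs. By Lemma~\ref{lem:approx}, this bound then holds as $\tau\to0$. Every limit point has $\Sigma_0(\eta_{R_d},\eta_{R_d})=0$, so the bound on the distance follows.

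(b) Since $\Theta_k\in L$ and $\tr(\Theta_kS)=0$, equation~\eqref{eq:Seps} gives
$$\tr(\Theta_k\Sigma(\epsilon))=\sum_{j=1}^t\epsilon^{2w_j}\tr(\Theta_kS_j).$$
Along an approximating sequence with globally Markov limit, this is asymptotic to $\sigma_{R_k}>0$. Hence $\sigma_{R_k}\asymp\epsilon^{2w_{j(k)}}$ for some index $j(k)$. Proposition~\ref{prop:scales}(b), applied to the input $R_k$ of block $k$, gives $w_{j(k)}>2w_{j(k+1)}$ for $1\leq k\leq d-1$.

(c) By Lemma~\ref{lem:W}, $1\leq\sd(f)\leq d$. By Theorem~\ref{thm:A}, some weighted stabilisation of length $\sd(f)$ has a globally Markov limit. So $\sd(f)\geq d$, by (b).
\end{proof}

\begin{remark}[Generic frameworks]\label{rem:frameworks}
A sample whose first row is the all-ones vector $\mathbf 1$ is a bar framework in $\RR^{n-1}$. Its singularity degree as a framework is obtained by allowing only forms with $\Omega\mathbf 1=0$ in Definition~\ref{def:flag}, cf.~\cite{CG}. Rescaling the columns of the samples in $\Ocal$ with no zero in the first row gives a non-empty open set of frameworks. These have singularity degree $d$. Indeed, allowing fewer forms can only enlarge each $W_k$. On the other hand, we can arrange $\phi_R(\mathbf 1)=0$ by subtracting a multiple of the original coordinate at the vertex $o$ or $o'$ of $R$. The resulting forms $\Theta_k$ still lie in $L$, and they satisfy $\Theta_k\mathbf 1=0$. So the first paragraph of the proof of Lemma~\ref{lem:W} still reaches $W$ in $d$ steps.
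\end{remark}

\section{Outlook}\label{sec:outlook}

For undirected graphs, the intermediate terms of a complete collineation carry statistical information: with positive probability, they are needed for the limit to respect the graph. The price is that an adapted collineation depends on the graph and on the sample, through the facial flag. We close with two questions that our arguments do not settle.

Theorem~\ref{thm:A}(c) concerns adapted collineations only. For a penalised MLE and a regular sample, the proof of Theorem~\ref{thm:B} bounds the regression coefficients at the vertices with $e_i\in W$. It gives no bound at the other vertices.

\begin{question}
For every graph and almost every sample, do the regression coefficients of the ridge-regularised MLE stay bounded as $\tau\to0$?
\end{question}

The set $\Ocal$ in Theorem~\ref{thm:C} has positive probability, but we have not estimated how large this probability is.

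\begin{question}
Are there a graph and a sample size for which almost every sample has singularity degree at least two?
\end{question}

\end{document}
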